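# From a hyperbolic barrier term to a polynomial-time self-concordant barrier for the perfect matching polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** The barrier term of the hyperbolic kernel function of Guerdouh, Chikouche and Kheirfam behaves like the logarithm near zero and fades out away from zero. We apply the idea of a barrier that acts only locally to linear optimization problems with exponentially many constraints. For covering polyhedra with few nearly active constraints, the hyperbolic term itself gives a self-concordant barrier with a small parameter. Our main result concerns a polytope $P\subseteq[0,1]^n$ whose intersection with each cube of side $2/k$ has an efficiently constructible linear extended formulation with $N$ inequalities. We build a self-concordant barrier for $P$ whose parameter is polynomial in $n$, $k$ and $N$. Its value, gradient and Hessian are computable deterministically, in time polynomial in these quantities, the input size and the number of digits required. This gives polynomial-time barriers with polynomial parameter for perfect matching polytopes, which in general have no subexponential linear formulation, and for base polytopes of matroids given by an independence oracle. The polynomials have large degree, and we do not obtain a faster matching algorithm.

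**Keywords** Linear optimization · Interior-point methods · Kernel function · Self-concordant barrier · Perfect matching polytope

**MSC Classification** 90C05 · 90C51 · 90C57

## 1 Introduction

Since the work of Karmarkar [9], most interior-point methods (IPMs) for linear optimization (LO) have relied on the logarithmic barrier. Kernel functions (KFs) were introduced to find out whether other barrier terms can do more [2]. Following Touil and Chikouche [17], Guerdouh, Chikouche and Kheirfam [7] studied the hyperbolic KF

$$\psi(t)=\frac{t^2-1}{4}+\frac{\sinh 1}{2}\,\big(\phi(t)-\phi(1)\big),\qquad \phi(t)=\int_t^\infty\frac{dy}{\sinh y}=-\log\tanh\frac t2 .$$

They bounded $|\psi'(t)|$ by $|t-1/t|$ and recovered the iteration bound of the full-Newton step method of Roos [14].

That comparison leaves one property unused: $\phi$ tends to zero at infinity. The KF is thus a quadratic plus a barrier term that switches itself off away from the boundary. This should matter when there are exponentially many constraints, because a logarithmic barrier pays for every one of them.

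Nesterov and Nemirovskii [13] showed that a barrier with self-concordance parameter $\vartheta$ yields an IPM with $O(\sqrt\vartheta\log(1/\epsilon))$ Newton steps. The known general constructions for a polytope have the following limitations.

- The universal barrier [13] and the entropic barrier [3] have parameter $O(n)$, but they are defined by integrals. The known methods for evaluating them are randomized, and their cost is polynomial in the reciprocal of the error rather than in its logarithm; see [1, 10].
- The volumetric barrier [18] and the Lewis weight barrier [10] are computable, but in time that grows with the number of inequalities. A matrix analogue of the latter appears in [16].
- A small extended formulation gives a computable barrier by partial minimization. However, Rothvoss [15] proved that every linear formulation of the perfect matching polytope of the complete graph on $q$ vertices has size $2^{\Omega(q)}$.

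None of these gives a polynomial-time barrier for the polytope of Edmonds [4], the standard example of a tractable LO problem with exponentially many constraints. We know of no earlier such barrier.

We show that small *local* formulations are enough (Theorem 3.10), and we deduce polynomial-time barriers with polynomial parameter for perfect matching polytopes and matroid base polytopes (Theorem 4.2). Like $\psi$, our barrier is a quadratic plus terms that act only locally. For covering polyhedra with few nearly active constraints, these terms can be copies of $\phi$ (Theorem 3.2). For matchings they cannot, and we use compactly supported cut-offs of barriers for local formulations. The key step is to normalize the local barriers so that their differences stay bounded up to the boundary.

Several ingredients are borrowed. Inscribed ellipsoids were used to design barriers in [10, 18]. Ellipsoids inscribed in a projection through an affine lift were studied by Zhen and den Hertog [21]. The formulation of the cone at a perfect matching is due to Ventura and Eisenbrand [19]; see also [20]. Covering space by shifted grids is a standard device.

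Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbb B$ the Euclidean unit ball and $\mathbf 1$ the all-one vector. The relative interior of $P$ is $\operatorname{ri}P$. We write $D^jf[h]$ for the $j$-th derivative of $f$ in the direction $h$ at the point under consideration. Products, quotients and roots of vectors are componentwise.

Section 2 collects the facts we need on barriers. Section 3 contains the construction and its analysis, Sect. 4 the applications, and Sect. 5 some closing remarks.

## 2 Preliminaries

Let $K$ be a closed convex set. A convex $C^3$ function $f$ on $\operatorname{ri}K$ is a *$\vartheta$-barrier* for $K$ if it tends to $+\infty$ at the relative boundary and

$$|D^3f[h]|\le 2\,(D^2f[h])^{3/2},\qquad (Df[h])^2\le\vartheta\,D^2f[h]$$

for all $h$ parallel to $K$. Parameters add under sums and are preserved by affine substitutions. The function $-\log t$ has parameter $1$, and $-\log(s^2-\|g\|^2)$ has parameter $2$ on $\{s>\|g\|\}$. For $\alpha\geq1$, the function $-\alpha\log\det X$ has parameter $\alpha d$ on positive definite matrices of order $d$.

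For a polytope $K$ and $x\in\operatorname{ri}K$, put

$$B_K(x)=(K-x)\cap(x-K),$$

and let $|h|_{K,x}$ be the norm with unit ball $B_K(x)$.

**Lemma 2.1** (Theorems 4.1.5, 4.2.4 and 4.2.5 in [12]) *If $f$ is a $\vartheta$-barrier for $K$, then at $x\in\operatorname{ri}K$*

$$|Df[h]|\le\vartheta\,|h|_{K,x},\qquad |h|_{K,x}\le (D^2f[h])^{1/2}\le3\vartheta\,|h|_{K,x}.$$

**Lemma 2.2** (see Sect. 5.1 in [13]) *Let $\Psi(x,w)$ be a smooth $\vartheta$-barrier for a bounded full-dimensional convex set. Then $f(x)=\min_w\Psi(x,w)$ is a smooth $\vartheta$-barrier for the projection of this set, and the minimizer depends smoothly on $x$. At the minimizer, $\nabla f=\nabla_x\Psi$, and $\nabla^2f$ is the Schur complement of $\nabla^2_{ww}\Psi$ in $\nabla^2\Psi$.*

Given a $\vartheta$-barrier $F$ for a polytope $P\subseteq[0,1]^n$, the following scheme minimizes $c^Tx$ over $P$. Derivatives are taken within the affine hull of $P$, and $\|a\|_x^*=(a^T\nabla^2F(x)^{-1}a)^{1/2}$.

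> **Algorithm 1: Full-Newton step IPM**
>
> **Input:** $\epsilon>0$ and a point $x\in\operatorname{ri}P$ with $\|\nabla F(x)\|_x^*\le 1/9$.
>
> $t:=0$;
>
> **while** $t\epsilon<2\vartheta$
>
> $\quad t:=t+5/(36\,\|c\|_x^*)$;
>
> $\quad x:=x-\nabla^2F(x)^{-1}(tc+\nabla F(x))$;
>
> **end while**

It stops with objective error at most $\epsilon$ after $O(\sqrt\vartheta\log(2+\vartheta\|c\|_1/\epsilon))$ steps [12, Sect. 4.2.4]. Damped Newton steps reach an admissible input from any $x^0\in\operatorname{ri}P$ in $O(1+F(x^0)-\min F)$ steps [12, Sect. 4.1.5].

A *formulation of size $N$* of a polytope $K$ consists of a polytope, given by rational equations and at most $N$ rational inequalities, and a rational affine map from it onto $K$.

**Definition 2.3** Let $k,N$ be positive integers and put $Q_z=z+[-1/k,1/k]^n$. A *$(k,N)$-local oracle* for a polytope $P\subseteq[0,1]^n$ is a deterministic procedure that, given a rational $z$, returns a formulation of size $N$ of $P\cap Q_z$ or reports that this set is empty.

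## 3 Analysis of the barrier

We first treat the case in which $\phi$ can be used directly. We then normalize the barrier of a single formulation, join the local barriers, and bound the cost of evaluation.

### 3.1 The hyperbolic barrier term

**Lemma 3.1** *For $t>0$ one has*

$$\frac{\phi'(t)^2}{\phi''(t)}=\frac1{\cosh t},\qquad |\phi'''(t)|\le2\phi''(t)^{3/2}+\phi''(t).$$

*Moreover, $\phi''(t)\le3e^{-t}$ for $t\ge2$.*

*Proof* We have $\phi'=-1/\sinh t$, $\phi''=\cosh t/\sinh^2t$ and $\phi'''=-(\sinh^2t+2)/\sinh^3t$. This gives the identity and

$$\frac{|\phi'''|}{\phi''}=\tanh t+\frac2{\sinh t\cosh t}\le1+2\sqrt{\phi''}.$$

The last claim follows from $\phi''=2e^{-t}(1+e^{-2t})/(1-e^{-2t})^2$. □

**Theorem 3.2** *Let $A$ be a nonnegative matrix with $n$ columns and no zero row, let $K=\{x\ge0:Ax\ge\mathbf 1\}$, and put $s=Ax-\mathbf 1$. Suppose that $\rho\ge1$, $\gamma\ge6+2\log(3\rho)$ and*

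$$\sum_ie^{-\gamma s_i/2}\le\rho\quad\text{for all }x\in K. \tag{1}$$

*Then $7f$ is a $7(2\rho+\gamma^2n)$-barrier for $K$, where*

$$f(x)=\sum_i\phi(\gamma s_i)-\gamma^2\sum_j\log x_j .$$

*Proof* The function $f$ is convex and blows up at the boundary. Put $a=\gamma Ah$ and $\phi_i''=\phi''(\gamma s_i)$, and scale $h$ so that

$$D^2f[h]=\sum_i\phi_i''a_i^2+\gamma^2\sum_j(h_j/x_j)^2=1 .$$

Then $|h_j|\le x_j/\gamma$. Since $A$ is nonnegative, $|a_i|\le1+s_i$. Lemma 3.1 gives

$$|D^3f[h]|\le2+\sum_i\phi_i''|a_i|^3 .$$

The terms with $s_i\le1$ sum to at most $2$. By (1), the other terms sum to at most

$$3\sum_{s_i>1}e^{-(\gamma-3)s_i}\le3\rho\, e^{3-\gamma/2}\le1 .$$

Hence $|D^3f[h]|\le5\le2\sqrt7$. Finally, the Cauchy–Schwarz inequality gives

$$(Df[h])^2\le\sum_i\frac1{\cosh(\gamma s_i)}+\gamma^2n\le2\rho+\gamma^2n .$$

□

**Remark 3.3** This approach cannot handle matchings. On a segment ending at a boundary point, a $\vartheta$-barrier grows at most like $\vartheta\log(1/t)$ in the remaining distance $t$ [13, Sect. 2.3]. Each term $\phi(\gamma s_i)$ that is tight at the endpoint contributes $\log(1/t)$. A perfect matching of the complete graph on $q$ vertices is tight for $2^{\Omega(q)}$ of the inequalities of Edmonds. One term per inequality therefore gives an exponential parameter.

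### 3.2 A normalized barrier for one formulation

When local barriers are averaged with variable weights, the derivatives of the weights multiply the differences between the barriers. For logarithmic barriers these differences can be unbounded, since their growth depends on the formulation. We construct a barrier whose growth depends only on the set.

Let $K\subset\mathbb R^d$, $1\le d\le n$, be a full-dimensional polytope with a formulation of size $N$. Eliminate the explicit and implicit equations, change coordinates, and repeat inequalities if necessary. Then $K$ is the projection onto $x$ of a full-dimensional polytope

$$\{(x,u):s:=b+Ax+Cu\ge0\},\qquad s\in\mathbb R^N, \tag{2}$$

with $s>0$ in its interior. The matrix $[A\ C]$ has full column rank. Define

$$U_K(x)=-\log\frac{\operatorname{vol}B_K(x)}{\operatorname{vol}\mathbb B},\qquad f_0(x)=\min_u\Big(-\sum_i\log s_i\Big).$$

Let $\lambda=72nN^2$. For a symmetric positive definite $d\times d$ matrix $X$ and a matrix $Y$ of matching size, let $g_i^T$ be the $i$-th row of $AX+CY$. On the set where all $s_i>\|g_i\|$, put

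$$\Psi(s,X,Y)=-2\lambda\log\det X-\sum_i\log(s_i^2-\|g_i\|^2),$$

and let

$$f_\lambda(x)=\min_{u,X,Y}\Psi(b+Ax+Cu,X,Y).$$

The domain in the variables $(x,u,X,Y)$ is bounded. By Lemma 2.2, $f_0$ is an $N$-barrier for $K$ and $f_\lambda$ is a $(2\lambda n+2N)$-barrier for $K$.

For every point of the domain and every $\zeta\in\mathbb B$, the point $(x+X\zeta,u+Y\zeta)$ satisfies (2). Therefore

$$X\mathbb B\subseteq B_K(x). \tag{3}$$

**Lemma 3.4** *For $x\in\operatorname{int}K$,*

$$0\le f_\lambda(x)-2f_0(x)-2\lambda U_K(x)\le2\lambda n\log(6N)+N .$$

*Proof* By (3), $-\log\det X\ge U_K(x)$. Also

$$-\sum_i\log(s_i^2-\|g_i\|^2)\ge-2\sum_i\log s_i\ge2f_0(x).$$

This proves the lower bound.

For the upper bound, take the minimizer $u$ in the definition of $f_0$ and let $H_0=\nabla^2f_0(x)$. By Lemma 2.2,

$$h^TH_0h=\min_v\|(Ah+Cv)/s\|^2 ,$$

and the minimum is attained at $v=Lh$ for some matrix $L$. Choose $X=\frac12H_0^{-1/2}$ and $Y=LX$. Then $\sum_i(g_i^T\zeta/s_i)^2=\|\zeta\|^2/4$ for all $\zeta$, so $\|g_i\|\le s_i/2$. Hence

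$$-\sum_i\log(s_i^2-\|g_i\|^2)\le2f_0(x)+N .$$

Lemma 2.1 gives $B_K(x)\subseteq6N\,X\mathbb B$, so $-\log\det X\le U_K(x)+n\log(6N)$. □

Subtracting $2f_0$ thus removes the dependence on the formulation, up to a bounded error. The next lemma shows that $f_\lambda$ has enough curvature to survive the subtraction.

**Lemma 3.5** *For $x\in\operatorname{int}K$ and all $h$,*

$$D^2f_\lambda[h]\ge\frac{\lambda}{2n}\,|h|_{K,x}^2 .$$

*Proof* Let $(u,X,Y)$ be the minimizer at $x$, with corresponding $s$ and $g_i$. Fix the vector $y$ given by

$$y_i=\frac{s_i}{s_i^2-\|g_i\|^2}.$$

Since $\nabla_s\Psi=-2y$ at the minimizer, stationarity in $u$ gives

$$C^Ty=0. \tag{4}$$

*Step 1: a minorant.* The inequality $-\log t\ge1+\log y_i-y_it$, applied to $t=s_i'-\|g_i'\|^2/s_i'$, gives $\Psi\ge\widetilde\Psi$, where

$$\widetilde\Psi(s',X',Y')=-2\lambda\log\det X'+\sum_i\frac{y_i}{s_i'}\|g_i'\|^2+\sum_i\Big(1+\log\frac{y_i}{s_i'}-y_is_i'\Big).$$

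Equality holds at $(s,X,Y)$, so the two gradients agree there. As $\widetilde\Psi(s,\cdot,\cdot)$ is convex, it is minimized by $(X,Y)$.

Define the positive definite matrix $H(s')$ by

$$h^TH(s')h=\min_v\sum_i\frac{y_i}{s_i'}(Ah+Cv)_i^2 .$$

Minimization over $Y'$ turns the second term of $\widetilde\Psi$ into $\operatorname{tr}(X'^2H(s'))$. The optimal $X'$ then satisfies $X'^2=\lambda H(s')^{-1}$. Hence

$$\ell(s'):=\min_{X',Y'}\widetilde\Psi=\lambda\log\det H(s')-\sum_i\log s_i'-y^Ts'+\text{const}.$$

Write $H=H(s)$. At $s'=s$ we obtain $X^2=\lambda H^{-1}$ and $\sum_iy_i\|g_i\|^2/s_i=\lambda d$. Together with (3) and the identity $y_is_i=1+y_i\|g_i\|^2/s_i$, this gives

$$h^THh=\lambda\|X^{-1}h\|^2\ge\lambda|h|_{K,x}^2,\qquad y^Ts=N+\lambda d\le2\lambda n. \tag{5}$$

Also $\ell(s')\le\Psi(s',X,Y)$ near $s$, with equality at $s$. Therefore $\nabla\ell(s)=-2y$.

Let $s(t)=b+A(x+th)+Cu(t)$ be the slack vector of the minimizer at $x+th$. Then $f_\lambda(x+th)\ge\ell(s(t))$, with equality at $t=0$. At $t=0$ we have $\dot s=Ah+C\dot u$ and $\ddot s=C\ddot u$, and (4) gives $\nabla\ell(s)^T\ddot s=0$. Comparing second derivatives,

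$$D^2f_\lambda[h]\ge D^2\ell[\dot s]\ge\lambda\,D^2(\log\det H)[\dot s]. \tag{6}$$

*Step 2: the curvature of $\log\det H$.* Put

$$\Omega(t)=\operatorname{diag}\big(y/(s+t\dot s)\big),\qquad\Omega=\Omega(0),\qquad\Delta=\operatorname{diag}(\dot s/s).$$

Let $Z$ have full column rank, and let $\Pi$ be the orthogonal projector onto the range of $\Omega^{1/2}Z$. At $t=0$,

$$\frac{d^2}{dt^2}\log\det(Z^T\Omega(t)Z)=2\operatorname{tr}(\Pi\Delta^2)-\operatorname{tr}(\Pi\Delta\Pi\Delta)=\operatorname{tr}\Delta^2-\|(I-\Pi)\Delta(I-\Pi)\|_F^2 .$$

The matrix $H$ is a Schur complement. So $\log\det H(s+t\dot s)$ is the difference of the log-determinants for $Z=[A\ C]$ and $Z=C$.

Write $I=\Pi_1+\Pi_2+\Pi_3$ with mutually orthogonal projectors, where $\Pi_1$ projects onto the range of $\Omega^{1/2}C$ and $\Pi_1+\Pi_2$ onto the range of $\Omega^{1/2}[A\ C]$. With $R=\Pi_2+\Pi_3$, we obtain

$$D^2(\log\det H)[\dot s]=\|R\Delta R\|_F^2-\|\Pi_3\Delta\Pi_3\|_F^2\ge\|\Pi_2\Delta R\|_F^2. \tag{7}$$

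*Step 3: a test vector.* Let $w=\sqrt{ys}$. By (4), $C^T\Omega^{1/2}w=0$, so $Rw=w$. Moreover,

$$\Delta w=\Omega^{1/2}\dot s=\Omega^{1/2}(Ah+C\dot u),$$

and this vector is annihilated by $\Pi_3$. Thus

$$\|\Pi_2\Delta Rw\|^2=\|R\,\Omega^{1/2}(Ah+C\dot u)\|^2=h^THh .$$

Since $\|w\|^2=y^Ts$, relations (5) give

$$\|\Pi_2\Delta R\|_F^2\ge\frac{h^THh}{y^Ts}\ge\frac{|h|^2_{K,x}}{2n}.$$

Substituting this into (7) and (6) proves the lemma. □

**Corollary 3.6** *Let $\Phi=f_\lambda-2f_0$ and $\Gamma=8\lambda n+8N$. At every $x\in\operatorname{int}K$,*

$$D^2\Phi[h]\ge2|h|_{K,x}^2,\qquad |D^j\Phi[h]|\le(\Gamma|h|_{K,x})^j\quad(j=1,2,3).$$

*Proof* Lemmas 3.5 and 2.1 give $D^2\Phi[h]\ge(36N^2-18N^2)|h|^2_{K,x}$. By Lemma 2.1, the first three derivatives of a $\vartheta$-barrier are bounded by $\vartheta|h|_{K,x}$, $9\vartheta^2|h|_{K,x}^2$ and $54\vartheta^3|h|_{K,x}^3$. Apply these bounds to $f_\lambda$ and $f_0$. □

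### 3.3 Joining the local barriers

We need a partition of unity in which only polynomially many functions overlap.

**Lemma 3.7** *There are nonnegative $C^3$ functions $\varphi_z$ on $\mathbb R^n$, indexed by a discrete set of rational points $z$, with the following properties.*

1. *Their sum is $1$, and the support of $\varphi_z$ lies in $\{x:\|x-z\|_\infty\le1/(2k)\}$.*
2. *At each point, all but at most $n+1$ of them vanish together with their first three derivatives. At a rational point, the remaining ones and their derivatives are computable exactly in polynomial time.*
3. *For an integer $\kappa=O(n^3k)$, one has $\sum_z|D^j\varphi_z[h]|\le(\kappa\|h\|)^j$ for $j=1,2,3$.*

*Proof* Let $\chi(t)=35t^4-84t^5+70t^6-20t^7$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is nondecreasing and $C^3$. Let $z$ range over the $n+1$ grids

$$\frac1k\Big(\mathbb Z^n+\frac r{n+1}\mathbf 1\Big),\qquad r=0,\dots,n,$$

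and put

$$\beta_z(x)=\prod_{i=1}^n\chi\big((n+1)(1-2k|x_i-z_i|)\big).$$

For each grid, the supports of the $\beta_z$ are cubes that tile $\mathbb R^n$. Hence at most one function per grid is nonzero at $x$, and it is found by rounding.

In each coordinate, the walls of the $n+1$ tilings are spaced $1/(k(n+1))$ apart. So a coordinate of $x$ is closer than $1/(2k(n+1))$ to the walls of at most one tiling. There are only $n$ coordinates, and therefore $\beta_z(x)=1$ for some $z$.

Thus $\beta=\sum_z\beta_z\ge1$, and we set $\varphi_z=\beta_z/\beta$. The product rule gives

$$\sum_z|D^j\beta_z[h]|=O\big(n\,(nk\|h\|_1)^j\big).$$

Property 3 follows from the quotient rule and $\|h\|_1\le\sqrt n\|h\|$. □

Now let $P\subseteq[0,1]^n$ have dimension $d\ge1$ and a $(k,N)$-local oracle. Fix coordinates on its affine hull by means of the reduced row echelon form of its equations. All volumes are measured in these coordinates, while $\|\cdot\|$ below is the norm of $\mathbb R^n$.

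If the support of $\varphi_z$ meets $\operatorname{ri}P$, then $K_z=P\cap Q_z$ has the same affine hull as $P$. Let $\Phi_z$ be the function of Corollary 3.6 for the formulation of $K_z$ returned by the oracle. Define

$$M_0=\lceil2\lambda n\log(6Nk)\rceil+N,\qquad\tau=\kappa^2(k^2\Gamma^2+M_0),$$

$$\alpha_1=k\Gamma+M_0\kappa n+\tau n,\qquad\alpha_3=M_0(k\Gamma+\kappa n)^3 ,$$

and

$$F_1(x)=\frac\tau2\|x\|^2+\sum_z\varphi_z(x)\Phi_z(x),\qquad F=\alpha_3^2F_1. \tag{8}$$

**Lemma 3.8** *The function $F$ is an $(\alpha_1\alpha_3)^2$-barrier for $P$.*

*Proof* Each $\Phi_z$ is smooth near every point of $\operatorname{ri}P$ in the support of $\varphi_z$. So $F_1$ is $C^3$ on $\operatorname{ri}P$.

Fix $x\in\operatorname{ri}P$ and write $|h|=|h|_{P,x}$. Since $P\subseteq[0,1]^n$, we have $2\|h\|_\infty\le|h|$, and hence $\|h\|\le\sqrt n\,|h|$. If $x$ lies in the support of $\varphi_z$, then $x+[-1/(2k),1/(2k)]^n\subseteq Q_z$. Therefore

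$$|h|\le|h|_{K_z,x}\le\max\{|h|,2k\|h\|_\infty\}\le k|h|. \tag{9}$$

It follows that $0\le U_{K_z}(x)-U_P(x)\le n\log k$. With $\sigma=2\lambda U_P(x)$, Lemma 3.4 gives

$$0\le\Phi_z(x)-\sigma\le M_0. \tag{10}$$

As $x$ approaches the relative boundary, the volume of $B_P(x)$ tends to zero. By (10), $F_1$ then tends to $+\infty$.

We now differentiate (8) at $x$. Since $\sum_zD^j\varphi_z[h]=0$ for $j\ge1$, the undifferentiated factor $\Phi_z(x)$ may be replaced by $\Phi_z(x)-\sigma$. Corollary 3.6, Lemma 3.7, (9) and (10) give

$$\begin{aligned}
D^2F_1[h]&=\tau\|h\|^2+\sum_z\Big(\varphi_zD^2\Phi_z[h]+2D\varphi_z[h]\,D\Phi_z[h]+(\Phi_z-\sigma)D^2\varphi_z[h]\Big)\\
&\ge\tau\|h\|^2+2|h|^2-2\kappa k\Gamma\|h\|\,|h|-M_0\kappa^2\|h\|^2\\
&=|h|^2+\big(|h|-\kappa k\Gamma\|h\|\big)^2\ \ge\ |h|^2 .
\end{aligned}$$

The same estimates and the Leibniz rule give

$$|DF_1[h]|\le\alpha_1|h|,\qquad|D^3F_1[h]|\le\alpha_3|h|^3 .$$

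Since $D^2F[h]\ge\alpha_3^2|h|^2$, we conclude that

$$|D^3F[h]|\le(D^2F[h])^{3/2},\qquad(DF[h])^2\le(\alpha_1\alpha_3)^2D^2F[h].$$

□

### 3.4 Evaluation and iteration bound

**Lemma 3.9** *Let $x\in\operatorname{ri}P$ be rational and $0<\eta<1$. Then $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)$ can be computed deterministically to absolute error $\eta$ with at most $n+1$ oracle calls. The additional time is polynomial in $n$, $k$, $N$, $\log(1/\eta)$ and the encoding lengths of $x$ and of the oracle's answers.*

*Proof* Let $p$ denote a polynomial in these quantities, which may change from one occurrence to the next. By Lemma 3.7, at most $n+1$ indices $z$ contribute at $x$. Linear programming and Gaussian elimination give the affine hull of $P$ and bring each formulation to the form (2).

It remains to evaluate $f_0$ and $f_\lambda$. Each is the partial minimum of an explicit barrier $\Theta(x,w)$, whose domain lies in a ball of radius $2^p$. Linear programming gives a rational $u$ of size at most $p$ with $s>0$. For $f_\lambda$, we complete it with $Y=0$ and $X=2^{-p}I$. The value of $\Theta$ at this starting point is at most $p$, and $\Theta\ge-p$ on its domain.

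Consider the sublevel set $\{\Theta\le p\}$. There the numbers $s_i$, $s_i^2-\|g_i\|^2$ and the eigenvalues of $X$ lie in $[2^{-p},2^p]$, because each is at most $2^p$ and their weighted product is at least $2^{-p}$. So the first three derivatives of $\Theta$ are bounded by $2^p$ on this set. The inverse Hessian is also bounded by $2^p$, because the unit ellipsoid of the Hessian lies in the domain.

Damped Newton steps in $w$ decrease $\Theta$ by a constant until the region of quadratic convergence is reached [12, Sect. 4.1.5]. By the preceding bounds, it suffices to keep $p$ digits in each step. After $p$ steps, we have a point within $2^{-p}\eta$ of the minimizer. The formulas of Lemma 2.2 at this point give the value, gradient and Hessian to the required accuracy. □

We can now state the main result.

**Theorem 3.10** *Let $P\subseteq[0,1]^n$ be a polytope of positive dimension with a $(k,N)$-local oracle. Then (8) defines a $\vartheta$-barrier for $P$ with*

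$$\vartheta=(2nkN)^{O(1)},$$

*which can be evaluated as stated in Lemma 3.9. Starting from a point $x^0\in\operatorname{ri}P$ at distance $r$ from the relative boundary, a point of $P$ that minimizes $c^Tx$ within $\epsilon$ is obtained after*

$$(2nkN)^{O(1)}\log(2\sqrt n/r)$$

*damped Newton steps and*

$$O\big(\sqrt\vartheta\,\log(2+\vartheta\|c\|_1/\epsilon)\big)$$

*full Newton steps of Algorithm 1.*

*Proof* The numbers $\alpha_1$ and $\alpha_3$ are bounded by polynomials in $n$, $k$ and $N$. So the first assertion follows from Lemmas 3.8 and 3.9.

Within the direction space of $P$, the set $B_P(x^0)$ contains the ball of radius $r$, and every $B_P(x)$ lies in the ball of radius $\sqrt n$. Hence $U_P(x^0)-U_P(x)\le n\log(\sqrt n/r)$ for all $x\in\operatorname{ri}P$. By (10),

$$F(x^0)-\min F\le\alpha_3^2\big(2\lambda n\log(\sqrt n/r)+M_0+\tau n\big).$$

The step counts now follow from the bounds quoted after Algorithm 1. □

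## 4 Applications

For a graph $(V,E)$ and $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and write $x(\delta(S))=\sum_{e\in\delta(S)}x_e$. In this section $q=|V|$ and $n=|E|$.

Local oracles for 0/1 polytopes come from the cones at their vertices. For a vertex $v$ of $P$, let $P_v=v+\operatorname{cone}(P-v)$. This set is defined by the equations of $P$ and the inequalities that are tight at $v$.

**Lemma 4.1** *Let $P\subseteq[0,1]^n$ be a 0/1 polytope. Suppose that it is described by equations and by inequalities with coefficients in $\{0,\pm1\}$ and integer right-hand sides. Let $k=2n(n+1)$. If $P\cap Q_z\ne\emptyset$, then*

$$P\cap Q_z=P_v\cap Q_z$$

*for some vertex $v$. If linear functions can be optimized over $P$ in deterministic polynomial time, then in such time one can find $v$ or decide that $P\cap Q_z$ is empty.*

*Proof* Write some $\bar x\in P\cap Q_z$ as a convex combination of at most $n+1$ vertices. Let $v$ be one with weight at least $1/(n+1)$.

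An inequality that is not tight at $v$ has slack at least $1$ there, and hence slack at least $1/(n+1)$ at $\bar x$. Over $Q_z$, its slack differs from that at $\bar x$ by at most $2n/k=1/(n+1)$. So it holds on all of $Q_z$, which proves the identity.

The point $\bar x$ and its decomposition are computed using the equivalence of optimization and separation and the algorithmic Carathéodory theorem [6, Theorems 6.4.9 and 6.5.11]. □

**Theorem 4.2** *Let $P$ have positive dimension and be one of the following:*1. *the perfect matching polytope of a graph;*
2. *the base polytope of a matroid given by an independence oracle;*
3. *an intersection of polytopes of these two kinds with explicitly given rational half-spaces.*

*Then $P$ has a self-concordant barrier whose parameter is polynomial in the input size. At a rational $x\in\operatorname{ri}P$, its value, gradient and Hessian can be computed deterministically to error $\eta$ in time polynomial in the input size, the encoding length of $x$ and $\log(1/\eta)$.*

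*Proof* By Theorem 3.10, it suffices to give a polynomial-time local oracle with polynomial $k$ and $N$.

For item 1, Edmonds [4] showed that $P$ is described by

$$x\ge0,\qquad x(\delta(\{a\}))=1\ \ (a\in V),\qquad x(\delta(S))\ge1\ \ (|S|\text{ odd}),$$

and gave a polynomial algorithm for optimizing over it. So Lemma 4.1 applies and returns a perfect matching $M$. The odd-set inequalities tight at $M$ are those with $|M\cap\delta(S)|=1$.

As in [19], for $ab\in M$ let $G_{ab}$ be the graph obtained by contracting all other edges of $M$. The cuts with $M\cap\delta(S)=\{ab\}$ are exactly the cuts of $G_{ab}$ that separate $a$ from $b$, and all of them are odd. For $x\geq0$, they all have value at least $1$ if and only if $G_{ab}$ carries a unit flow from $a$ to $b$ within the capacities $x$.

Take these $q/2$ flow systems together with $x\ge0$ and the degree equations. Their projection onto $x$ contains $P$ and is contained in $P_M$. Adding $x\in Q_z$ therefore gives a bounded formulation of $P\cap Q_z$ of size $O(qn)$.

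For item 2, let $n$ be the size of the ground set. The rank inequalities and the greedy algorithm show that Lemma 4.1 applies. It returns a base $B$ with incidence vector $v$. Every edge of $P$ at $v$ has direction $e_i-e_j$, where $i\notin B$, $j\in B$, the set $B-j+i$ is a base, and $e_i$ is the $i$-th unit vector [5]. Hence $P\cap Q_z$ is given by

$$x=v+\sum t_{ij}(e_i-e_j),\qquad t\ge0,\qquad x\in Q_z,$$

where the sum runs over these exchanges. This formulation has size $O(n^2)$. It is bounded because $\sum t_{ij}=\sum_{i\notin B}x_i$.

For item 3, use the same $k$ for all the polytopes and combine their formulations with the given inequalities. The sizes add. □

When Theorem 3.2 applies, it gives a much smaller parameter.

**Corollary 4.3** *For a connected graph with $q\ge3$ vertices and $n$ edges, let*

$$K=\{x\ge0:x(\delta(S))\ge1\text{ for all }\emptyset\ne S\subsetneq V\},$$

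*with one inequality per cut. For $\gamma=48\log q$, the barrier of Theorem 3.2 has parameter $O(q^2+n\log^2q)$. Every barrier for $K$ has parameter at least $n-q+1$.*

*Proof* We use two bounds on the number of cuts. At most $\binom q2$ cuts have value less than $4/3$ times the minimum [11]. For an integer $j\geq2$, at most $q^j$ cuts have value at most $j/2$ times the minimum [8].

Let $x\in K$. The cuts with slack $s<1/4$ contribute at most $\binom q2$ to (1). For any other cut, let $j\ge3$ be the least integer with $1+s\le j/2$. Then $s\ge j/12$, so these cuts contribute at most

$$\sum_{j\ge3}q^j\,q^{-2j}\le1 .$$

Thus (1) holds with $\rho=q^2$.

For the lower bound, take $x=2$ on a spanning tree and $x=0$ elsewhere. This point lies on exactly $n-q+1$ facets, and their normals are linearly independent. The claim follows from [13, Proposition 2.3.6]. □

On dense graphs, the hyperbolic term therefore gives the best possible parameter up to a factor $O(\log^2q)$. The logarithmic barrier of the same system has parameter at least $2^{q-1}-1$.

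## 5 Conclusions and remarks

A barrier term that fades out away from the boundary has a real advantage over the logarithm when the constraints are exponentially many. The hyperbolic term of [7] already shows this for cut constraints. Applying the same localization to normalized barriers shows that a polytope can have a polynomial-time self-concordant barrier with polynomial parameter even though all its linear formulations are exponential. In particular, a full-Newton step IPM can be run directly on the perfect matching polytope.

The parameter in Theorem 3.10 is a polynomial of large degree, and the resulting method does not compete with combinatorial algorithms. We do not know whether the perfect matching polytope has a deterministic polynomial-time barrier with parameter nearly linear in its dimension. Nor do we know whether a separation oracle alone suffices in place of the local oracle.
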